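# Average-Case #P-Hardness of Two-Stage Stochastic Programs with Fixed Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanasusanto, Kuhn and Wiesemann proved that the expected recourse value of a linear two-stage stochastic program with fixed recourse is #P-hard to approximate to high accuracy. Buchheim recently established strong #P-hardness. Both results concern the worst case. We show that the hardness persists when the instance itself is drawn at random. Our second stage selects at most one of $m$ options, whose profits are affine in $k$ independent uniform random variables. All coefficients of these affine functions are drawn independently and uniformly from the integers in $[-k^2,k^2]$. Let $\varepsilon>0$ and $k=m^a$, where $a$ is a sufficiently large even constant that depends on $\varepsilon$. Unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$, no polynomial-time algorithm attains the accuracy $2^{-m^{25}}$ on even a fraction $\varepsilon$ of these instances for all large $m$. The same holds if the random coefficients are added to any efficiently computable instance that satisfies a size and a balance condition.

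**Keywords:** stochastic programming; average-case complexity; smoothed analysis.

## 1 Introduction

A linear two-stage stochastic program with fixed recourse is a problem of the type

$$
\text{maximize}\quad \boldsymbol c^\top\boldsymbol x+\mathbb E\big[Q(\boldsymbol x,\tilde{\boldsymbol\xi})\big]\qquad\text{subject to}\quad \boldsymbol x\in\mathcal X, \tag{1a}
$$

where $\mathcal X$ is a polyhedron and

$$
Q(\boldsymbol x,\boldsymbol\xi)=\max\big\{\boldsymbol q(\boldsymbol\xi)^\top\boldsymbol y\;:\;\boldsymbol T(\boldsymbol\xi)\boldsymbol x+\boldsymbol W\boldsymbol y=\boldsymbol h(\boldsymbol\xi),\ \boldsymbol y\ge\boldsymbol 0\big\}. \tag{1b}
$$

The maps $\boldsymbol q$, $\boldsymbol T$ and $\boldsymbol h$ are affine, and the matrix $\boldsymbol W$ is constant. Throughout, $\tilde{\boldsymbol\xi}$ is uniformly distributed on $[0,1]^k$.

The complexity of problem (1) was first studied by Dyer and Stougie [8]. Hanasusanto, Kuhn and Wiesemann [9, Theorem 1] repaired the argument for uniform distributions. They proved that the expected recourse value is #P-hard to approximate to an exponentially small error. Their instances have the value $\mathbb E[\max\{\boldsymbol\alpha^\top\tilde{\boldsymbol\xi}-\beta,0\}]$ and require exponentially large coefficients. Buchheim [5] showed that the problem is #P-hard already for $k=1$, and that it is strongly #P-hard for a second stage with one constraint and a random objective. He also gave a pseudo-polynomial algorithm for a fixed number of second-stage variables.

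These hardness proofs use carefully chosen coefficients. They leave open whether typical instances are easy, or whether a random perturbation removes the difficulty, as it does for the simplex method [12]. We examine this question for the second-stage problem

$$
\text{maximize}\quad(\boldsymbol A\boldsymbol\xi-\boldsymbol\beta)^\top\boldsymbol y\qquad\text{subject to}\quad\mathbf e^\top\boldsymbol y\le1,\ \ \boldsymbol y\in\mathbb R^m_+, \tag{2}
$$

where $\boldsymbol A\in\mathbb Z^{m\times k}$ and $\boldsymbol\beta\in\mathbb Z^m$. Its expected recourse value is

$$
\mathcal Q(\boldsymbol A,\boldsymbol\beta)=\mathbb E\big[f(\boldsymbol A\tilde{\boldsymbol\xi}-\boldsymbol\beta)\big],\qquad f(\boldsymbol u)=\max\{0,u_1,\dots,u_m\}.
$$

The case $m=1$ yields the expectation studied in [9], and general $m$ yields problems of the class used in [5, Theorem 9]. The dual of (2) has random right-hand sides, complete recourse and a totally unimodular constraint matrix.

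We draw instances as follows. Fix an even constant $a\ge70$, and for even $m$ set

$$
k=m^a,\qquad R=k^2,\qquad \sigma=R\sqrt k .
$$

A *centre* is an integer pair $(\bar{\boldsymbol A},\bar{\boldsymbol\beta})$ with

$$
|\bar A_{ij}|\le mR\quad\forall i,j,\qquad\quad\|\bar{\boldsymbol A}\mathbf e/2-\bar{\boldsymbol\beta}\|_\infty\le m\sigma. \tag{3}
$$

The second condition bounds the expected profits. Some such condition is needed, since $\mathcal Q$ vanishes when $\boldsymbol\beta$ is very large. We fix one centre for each $m$, computable in time polynomial in $m$. The distribution $\mathcal D_m$ adds to every entry of the centre an independent uniform integer from $[-R,R]$. The zero centre gives the model in the abstract, and other centres give perturbation models in the spirit of [12].

Our main result, Theorem 1, concerns any fixed $\varepsilon>0$ and any sufficiently large even $a$. It states that approximating $\mathcal Q$ to within $2^{-m^{25}}$ with probability $\varepsilon$ under $\mathcal D_m$ is impossible in randomized polynomial time, unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$. The coefficients are polynomially bounded, so this is an average-case form of *strong* #P-hardness. The accuracy equals $2^{-k^{25/a}}$, whereas the thresholds in [9, Theorem 1] and [5, Theorem 9] lie below $1/k!$. We are not aware of an earlier average-case hardness result for problem (1). Note that $m$ has to grow, in view of the pseudo-polynomial algorithm in [5].

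Our proof follows the interpolation strategy that Lipton [10] used for the permanent. Replacing the function of interest by a Taylor polynomial is an idea from the analysis of random quantum circuits [4]. We decode with a variant of Sudan's algorithm [13], whose interpolation step was applied to noisy real data by Arora and Khot [1], and we conclude with a theorem of Cai, Pavan and Sivakumar [6]. The obstacle specific to our setting is that $\mathcal Q$ is only piecewise analytic. We exploit that the columns of a random instance smooth the function $f$, in the manner of a box spline [7]. This allows us to extrapolate from typical instances to distant ones that encode a graph.

Section 2 constructs hard instances that tolerate noise and quantifies the smoothing. Section 3 reduces these instances to random ones, and Section 4 discusses the limits of the result.

**Notation** Bold letters denote vectors and matrices, $\mathbf e$ is the all-ones vector, and $[t]=\{1,\dots,t\}$. A tilde marks the randomness inside a stochastic program, as opposed to the random choice of an instance. For a polynomial $P$, we write $\|P\|$ for the largest absolute value of a coefficient. We always assume that $m$ is even and sufficiently large in terms of the constants $a$ and $\varepsilon$.

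## 2 Stochastic Programs with Noisy Profits

We reduce from the following problem, which is #P-hard [14].

> **#PERFECTMATCHINGS**
>
> **Instance.** A simple graph $H$ with vertex set $[m]$ and edge set $E$.
>
> **Question.** Compute the number $\mathrm{pm}(H)$ of perfect matchings of $H$.

Adding isolated edges does not change $\mathrm{pm}(H)$, so $m$ may be taken as large as we need. Let $\boldsymbol B\in\{0,1\}^{m\times E}$ be the incidence matrix of $H$. Our first lemma recovers $\mathrm{pm}(H)$ from expected recourse values in the presence of noise. The distribution of the noise need not be known.

**Lemma 1.** *Let $\tilde{\boldsymbol\xi}'$ and $\tilde{\boldsymbol\xi}''$ be uniform on $[0,1]^m$ and $[0,1]^E$, let $\tilde{\boldsymbol\eta}$ be a bounded random vector in $\mathbb R^m$, and assume that all three are independent. Define*

$$
F(j,\omega)=\mathbb E\Big[f\Big(\tilde{\boldsymbol\eta}+\sigma\big[5m^2\tilde{\boldsymbol\xi}'+j\boldsymbol B(2\tilde{\boldsymbol\xi}''-\mathbf e)-\omega m^2\mathbf e\big]\Big)\Big]
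$$

*and $\gamma=m!\,(5m^2)^{-m}3^{-m/2}$. Then*

$$
\Bigg|\frac1{\sigma m^2}\sum_{j=0}^m(-1)^j\binom mj\big[F(j,3)-F(j,2)\big]-\gamma\,\mathrm{pm}(H)\Bigg|\le2^{m+1}\,\mathbb P\big[\|\tilde{\boldsymbol\eta}\|_\infty>\sigma m^2\big]. \tag{4}
$$

*Proof.* Set $\tilde{\boldsymbol\zeta}=\boldsymbol B(2\tilde{\boldsymbol\xi}''-\mathbf e)$. The entries of $2\tilde{\boldsymbol\xi}''-\mathbf e$ are independent with mean $0$ and variance $1/3$. The expansion of $\prod_i\tilde\zeta_i$ has one term for each way in which every vertex selects an incident edge. A term has mean zero unless every selected edge is selected by both of its endpoints. Hence, as in Wick's formula,

$$
\mathbb E\Big[\prod_{i=1}^m\tilde\zeta_i\Big]=3^{-m/2}\,\mathrm{pm}(H).
$$

Suppose first that $\tilde{\boldsymbol\eta}$ equals a constant $\boldsymbol\eta$. We have $f(\boldsymbol u-s\mathbf e)=\max\{\max_iu_i-s,0\}$. Integrating over $s$ as in [9, Lemma 2] gives

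$$
\frac{F(j,3)-F(j,2)}{\sigma m^2}=-1+\int_2^3\mathbb P\Big[5m^2\tilde\xi'_i\le\omega m^2-\frac{\eta_i}\sigma-j\tilde\zeta_i\ \ \forall i\Big]\mathrm d\omega\ \in[-1,0]. \tag{5}
$$

Let $\|\boldsymbol\eta\|_\infty\le\sigma m^2$ and $0\le j\le m$. As $|j\tilde\zeta_i|\le m^2$, all upper bounds on $5m^2\tilde\xi'_i$ in (5) lie in $[0,5m^2]$. The probability therefore equals

$$
(5m^2)^{-m}\,\mathbb E\Big[\prod_{i=1}^m\big(\omega m^2-\eta_i/\sigma-j\tilde\zeta_i\big)\Big].
$$

This is a polynomial in $j$ of degree at most $m$. Since $m$ is even, the coefficient of $j^m$ is $\gamma\,\mathrm{pm}(H)/m!$, and the alternating sum in (4) extracts $m!$ times this coefficient. The left-hand side of (4) thus vanishes.

For any other $\boldsymbol\eta$, both terms on the left of (4) are at most $2^m$ in absolute value. For the first term this follows from (5), and the second term equals the first at $\boldsymbol\eta=\boldsymbol0$. Averaging over $\tilde{\boldsymbol\eta}$ completes the proof. $\square$

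With $\tilde{\boldsymbol\eta}=\boldsymbol 0$, Lemma 1 already gives a deterministic proof that evaluating $\mathcal Q$ is strongly #P-hard in the worst case. In our application, the noise comes from the columns of a random instance.

Call an integer pair $(\boldsymbol A^0,\boldsymbol\beta^0)$ with $m$ rows and at most $k$ columns in $\boldsymbol A^0$ *regular* if it has the following two properties.

- **(R1)** The entries of $\boldsymbol A^0$ are at most $2mR$ in absolute value, and $\|\boldsymbol A^0\mathbf e/2-\boldsymbol\beta^0\|_\infty\le\sigma m^2/2$.
- **(R2)** The columns of $\boldsymbol A^0$ contain $k/(4m)+1$ disjoint $m\times m$ blocks whose smallest singular values are at least $R/m^3$.

**Lemma 2.** *Let $(\boldsymbol A^0,\boldsymbol\beta^0)$ be regular, and let $\tilde{\boldsymbol\eta}=\boldsymbol A^0\tilde{\boldsymbol\xi}^0-\boldsymbol\beta^0$ with $\tilde{\boldsymbol\xi}^0$ uniform on the unit cube. Then*

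$$
\mathbb P\big[\|\tilde{\boldsymbol\eta}\|_\infty>\sigma m^2\big]\le2m\exp(-m^2/8). \tag{6}
$$

*Moreover, for $1\le n\le k/(8m)$ the function $g(\boldsymbol u)=\mathbb E[f(\tilde{\boldsymbol\eta}+\boldsymbol u)]$ is $n$ times continuously differentiable, and its directional derivatives satisfy*

$$
|\partial_{\boldsymbol v}^ng(\boldsymbol u)|\le k^{3m}\Big(\frac{m^4\sqrt n\,\|\boldsymbol v\|_2}{\sigma}\Big)^n\qquad\forall\boldsymbol u,\boldsymbol v\in\mathbb R^m. \tag{7}
$$

*Proof.* Estimate (6) follows from (R1), Hoeffding's inequality and a union bound over the rows.

For (7) we use the inequality $|\sin x|\le|x|(1+x^2/3)^{-1/2}$. For $|x|<\pi$ it follows from the Laurent series of $1/\sin^2x$, whose coefficients are non-negative, and for larger $|x|$ it is trivial. The characteristic function of the part of $\tilde{\boldsymbol\eta}$ that belongs to a block $\boldsymbol C$ from (R2) is therefore bounded in modulus by

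$$
\prod_{j=1}^m\Big(1+\frac{(\boldsymbol C^\top\boldsymbol\tau)_j^2}{12}\Big)^{-1/2}\le(1+w)^{-1/2},\qquad\text{where } w=\frac{R^2\|\boldsymbol\tau\|_2^2}{12m^6}.
$$

Set one block aside, and let $p_0$ be the density of its contribution. This block is a nonsingular integer matrix, so $\|p_0\|_{L^2}\le1$. Let $\chi$ be the characteristic function of the rest of $\tilde{\boldsymbol\eta}$, and put $N=k/(4m)$. Then $|\chi(\boldsymbol\tau)|\le(1+w)^{-N/2}$. Since $n+m<N$, the density $p$ of $\tilde{\boldsymbol\eta}$ is $n$ times continuously differentiable. Bernoulli's inequality gives $(1+w)^N\ge(Nw/n)^n$, and hence

$$
|\boldsymbol v^\top\boldsymbol\tau|^n|\chi(\boldsymbol\tau)|\le\Big(\frac{48m^7n\|\boldsymbol v\|_2^2}{\sigma^2}\Big)^{n/2}\le\Big(\frac{m^4\sqrt n\,\|\boldsymbol v\|_2}\sigma\Big)^n.
$$

By Plancherel's theorem, the last expression also bounds $\|\partial^n_{\boldsymbol v}p\|_{L^2}$.

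The support of $p$ lies in a cube of side $k^4$. By the Cauchy–Schwarz inequality, $\|\partial^n_{\boldsymbol v}p\|_{L^1}\le k^{2m}\|\partial^n_{\boldsymbol v}p\|_{L^2}$. Finally,

$$
\partial_{\boldsymbol v}^ng(\boldsymbol u)=(-1)^n\int f(\boldsymbol\eta+\boldsymbol u)\,\partial_{\boldsymbol v}^np(\boldsymbol\eta)\,\mathrm d\boldsymbol\eta .
$$

The function $\partial_{\boldsymbol v}^np$ integrates to zero, and $f(\cdot+\boldsymbol u)$ varies by at most $k^4$ on the cube. This proves (7). $\square$

## 3 Stochastic Programs with Randomly Drawn Coefficients

We now construct a four-parameter family of instances. It contains the instances of Lemma 1, and it also contains a grid of instances many of which are almost distributed according to $\mathcal D_m$.

Reserve the first $m+|E|\le m^2$ columns. Draw the remaining columns $\boldsymbol A^0$ and the vector $\boldsymbol\beta^0$ as in $\mathcal D_m$. Let $\boldsymbol A^\star=[\,5m^2\sigma\boldsymbol I,\ \boldsymbol 0\,]\in\mathbb Z^{m\times(m+|E|)}$. Draw two matrices $\boldsymbol U$ and $\boldsymbol V$ of the same size, with independent uniform entries

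$$
U_{ij}\in\{0,\dots,k-1\},\qquad V_{ij}\in\big\lfloor(\bar A_{ij}-A^\star_{ij})/k\big\rfloor+\{-k,\dots,k-1\}.
$$

For $\boldsymbol z\in\mathbb R^4$ define

$$
\begin{aligned}
\boldsymbol A^1(\boldsymbol z)&=\boldsymbol A^\star+z_1\boldsymbol U+(k+z_2)\boldsymbol V+z_3\frac\sigma k[\,\boldsymbol 0,\ 2\boldsymbol B\,],\\
\boldsymbol\beta(\boldsymbol z)&=\boldsymbol\beta^0+z_3\frac\sigma k\boldsymbol B\mathbf e+z_4\frac\sigma k\mathbf e,\\
G(\boldsymbol z)&=\mathcal Q\big([\boldsymbol A^1(\boldsymbol z),\boldsymbol A^0],\boldsymbol\beta(\boldsymbol z)\big).
\end{aligned}
$$

The number $\sigma/k=k^{3/2}$ is an integer, so integer points $\boldsymbol z$ give integer instances. We need both $\boldsymbol U$ and $\boldsymbol V$, because multiples of a single matrix would confine the entries to one residue class. With the noise $\tilde{\boldsymbol\eta}$ of Lemma 2, we have

$$
G(\boldsymbol z^{j,\omega})=F(j,\omega)\qquad\text{for }\ \boldsymbol z^{j,\omega}=(0,\,-k,\,jk,\,\omega m^2k). \tag{8}
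$$

**Lemma 3.** *The family has the following properties.*

1. *The pair $(\boldsymbol A^0,\boldsymbol\beta^0)$ is regular with probability $1-O(1/m)$.*
2. *If $t\le m^{25}$, $\boldsymbol z\in[t]^4$ and $\gcd(z_1,k+z_2)=1$, then the distribution of the instance at $\boldsymbol z$ has total variation distance $O(1/m)$ from $\mathcal D_m$.*
3. *If $(\boldsymbol A^0,\boldsymbol\beta^0)$ is regular and $1\le n\le k/(8m)$, then the Taylor polynomial $P_n$ of $G$ at $\boldsymbol 0$ of total degree less than $n$ satisfies*

$$
|G(\boldsymbol z)-P_n(\boldsymbol z)|\le k^{3m}\Big(\frac{3m^9\|\boldsymbol z\|_1}{k\sqrt n}\Big)^n\qquad\forall\boldsymbol z\in\mathbb R^4. \tag{9}
$$

*Proof.* 1. The entries of $\boldsymbol A^0$ are bounded by $(m+1)R$. By (3), each entry of $\boldsymbol A^0\mathbf e/2-\boldsymbol\beta^0$ has a mean of absolute value at most $m\sigma+m^3R\le2m\sigma$. Its variance is at most $\sigma^2$. Chebyshev's inequality shows that (R1) fails with probability $O(m^{-3})$.

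For (R2), split off at least $k/m-m$ disjoint blocks of $m$ columns. Fix all but one column of a block, and choose a unit vector orthogonal to the fixed columns. One of its entries has absolute value at least $m^{-1/2}$. Conditioning on all other entries of the last column, we find that this column lies within distance $Rm^{-5/2}$ of the span of the others with probability at most

$$
\frac{2Rm^{-2}+1}{2R+1}\le\frac2{m^2}.
$$

If this happens for no column of the block, then every row of its inverse has norm at most $m^{5/2}/R$. The smallest singular value of the block is then at least $R/m^3$. Each block thus fails with probability at most $2/m$. By Markov's inequality, at least half of the blocks succeed with probability $1-O(1/m)$.

2. By coprimality, the map $(u,v)\mapsto z_1u+(k+z_2)v$ is injective on $\{0,\dots,k-1\}\times\mathbb Z$. Each entry $A^1_{ij}(\boldsymbol z)$ is therefore uniformly distributed on a set of $2k^2=2R$ integers. We have

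$$
|A^\star_{ij}+kV_{ij}-\bar A_{ij}|\le R+k\qquad\text{and}\qquad|V_{ij}|\le6m^2\sigma/k .
$$

Hence that set lies within distance $7tm^2\sigma/k$ of the interval $\bar A_{ij}+[-R,R]$. The entry consequently has total variation distance $O(tm^2/\sqrt k)$ from its distribution under $\mathcal D_m$. The same bound holds for the entries of $\boldsymbol\beta(\boldsymbol z)$, which are shifts of those of $\boldsymbol\beta^0$. All entries are independent, and $O(m^3)$ of them are affected. The total distance is $O(tm^5/\sqrt k)=O(1/m)$, because $a\ge70$.

3. We have $G(\boldsymbol z)=\mathbb E[g(\boldsymbol A^1(\boldsymbol z)\tilde{\boldsymbol\xi}^1-\boldsymbol\beta(\boldsymbol z)+\boldsymbol\beta^0)]$, where $\tilde{\boldsymbol\xi}^1$ collects the reserved components of $\tilde{\boldsymbol\xi}$. The argument of $g$ is affine in $\boldsymbol z$. By the bounds on $\boldsymbol U$ and $\boldsymbol V$, its linear part has Euclidean norm at most $m^5\sigma\|\boldsymbol z\|_1/k$. Now apply (7), Taylor's theorem on the segment from $\boldsymbol 0$ to $\boldsymbol z$, and $n!\ge(n/3)^n$. $\square$

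Thus, $G$ is extremely close to a polynomial on the grid. We must recover this polynomial from data of which only a small fraction is accurate. We begin with a quantitative form of the Schwartz–Zippel lemma.

**Lemma 4.** *Let $P$ be a real polynomial in four variables of degree less than $D\le t$ in each variable. Then $|P(\boldsymbol z)|\ge(t+1)^{-4D}\|P\|$ for all but a fraction of at most $4D/t$ of the points $\boldsymbol z\in[t]^4$.*

*Proof.* Consider a univariate polynomial of degree less than $D$. By Lagrange interpolation, its coefficients are at most $(t+1)^D$ times its largest absolute value on any $D$ points of $[t]$. Apply this to the polynomial in $z_1$ that multiplies a suitable monomial in $z_2,z_3,z_4$, namely one for which it contains the largest coefficient of $P$. It follows that, for all but at most $D$ values in $[t]$, fixing $z_1$ reduces $\|P\|$ by a factor of at most $(t+1)^D$. Repeat the argument for the other three variables. $\square$

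**Lemma 5.** *For $\theta\in(0,1)$ set $s=\lceil9/\theta\rceil$ and $\ell=s^4$. There are a constant $\kappa=\kappa(\theta)\ge1$ and an algorithm with the following properties. The algorithm receives an integer $r\ge2$, a rational $\nu\in(0,1)$ and rationals $y_{\boldsymbol z}\in[-1,1]$ for $\boldsymbol z\in[t]^4$, where $t=s^5r$. In time polynomial in $r$ and the input length, it outputs a list of $r^{O(1)}$ polynomials. For every real polynomial $P$ of total degree less than $r$ such that*

$$
|P(\boldsymbol z)-y_{\boldsymbol z}|\le\nu\quad\text{for at least }\theta t^4\text{ points }\boldsymbol z\in[t]^4, \tag{10}
$$

*the list contains a polynomial $\hat P$ with $\|\hat P-P\|\le r^{\kappa r}\nu^{1/\ell}$.*

*Proof.* All implicit constants depend on $\theta$ only. Put $D=\ell r$, so that $t=sD$. Consider polynomials

$$
\Psi(\boldsymbol z,y)=\sum_{i=0}^\ell\psi_i(\boldsymbol z)y^i
$$

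in which each $\psi_i$ has degree less than $D$ in each variable. They have $(\ell+1)D^4>t^4$ coefficients. By linear algebra, we can compute such a $\Psi$ with $\|\Psi\|=1$ that vanishes at all pairs $(\boldsymbol z,y_{\boldsymbol z})$.

Fix a polynomial $P$ that satisfies (10), and define

$$
\Phi_i(\boldsymbol z)=(\partial_y^i\Psi)(\boldsymbol z,P(\boldsymbol z)),\qquad i=0,\dots,\ell.
$$

These polynomials have degree less than $2D$ in each variable. At the points in (10) we have $|P|\le2$ and $|\Phi_0|\le r^{O(r)}\nu$. Since $8D/t<\theta$, Lemma 4 implies that $\|P\|\le r^{O(r)}$ and $\|\Phi_0\|\le r^{O(r)}\nu$.

Let $M=21\ell Dr^3$ and $t'=Mr$. On the larger grid $[t']^4$ we then have $|P|\le r^{O(r)}$ and $|\Phi_0|\le\nu_1$. Here $\nu_1=r^{\kappa_1r}\nu$ for an integer constant $\kappa_1$ that does not depend on $P$.

Partition $[t']^4$ into $M^4$ cubes of $r^4$ points each. We claim that one of the cubes has both of the following properties.

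- Each of $\Phi_1,\dots,\Phi_\ell$ has a constant sign in $\{-,0,+\}$ on the cube.
- At every point of the cube, $\max_i|\psi_i|\ge(t'+1)^{-4D}$.

On an axis-parallel line, $\Phi_i$ either vanishes identically or has fewer than $2D$ roots. Its sign thus differs across at most $4D$ pairs of neighbouring grid points on that line. Over all lines and all $i$, there are at most $16\ell Dt'^3$ such pairs, and every cube that violates the first property contains one. By Lemma 4, at most $4Dt'^3$ points violate the second property. As $20\ell Dt'^3<M^4$, the claim follows.

For a sign vector $\boldsymbol\varsigma\in\{-,0,+\}^\ell$ and a grid point $\boldsymbol z$, define

$$
I(\boldsymbol z,\boldsymbol\varsigma)=\big\{y\in\mathbb R\;:\;|\Psi(\boldsymbol z,y)|\le\nu_1,\ \ \operatorname{sign}\partial_y^i\Psi(\boldsymbol z,y)=\varsigma_i\ \ \forall i\in[\ell]\big\}.
$$

Thom's lemma [2] states that prescribing the signs of all derivatives of a univariate polynomial defines an interval, which may be empty or a single point. On this interval $\Psi(\boldsymbol z,\cdot)$ is monotone, so $I(\boldsymbol z,\boldsymbol\varsigma)$ is an interval as well.

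The algorithm runs through all cubes and all sign vectors for which these intervals are non-empty throughout the cube. For each $\boldsymbol z$ in the cube, it computes a rational number within distance $\nu$ of $I(\boldsymbol z,\boldsymbol\varsigma)$. This takes polynomial time by univariate real root isolation [2]. It then adds to the list the interpolant of these numbers that has degree less than $r$ in each variable. It also adds the zero polynomial.

Consider the cube from the claim and the signs of $\Phi_1,\dots,\Phi_\ell$ on it. Each interval $I(\boldsymbol z,\boldsymbol\varsigma)$ contains $P(\boldsymbol z)$. Let $\lambda$ be the minimum of $1$ and its length, and suppose that $\lambda>0$. Interpolate $\Psi(\boldsymbol z,\cdot)$ at $\ell+1$ equidistant points of a subinterval of length $\lambda$ whose closure contains $P(\boldsymbol z)$. This gives

$$
(t'+1)^{-4D}\le\max_i|\psi_i(\boldsymbol z)|\le r^{O(r)}\nu_1\lambda^{-\ell},
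$$

and hence $\lambda^\ell\le r^{O(r)}\nu$.

If the right-hand side of this last bound is at least $1$, then the zero polynomial satisfies the assertion for a suitable $\kappa$, because $\|P\|\le r^{O(r)}$. Otherwise, all intervals have length at most $r^{O(r)}\nu^{1/\ell}$. Lagrange interpolation on the cube amplifies errors by a factor of at most $r^{O(r)}$, which proves the assertion. $\square$

Lemma 5 returns a list rather than a single answer. To deal with this, we use the following consequence of the main theorem of Cai, Pavan and Sivakumar [6]. Suppose that for some constant $b$ a randomized polynomial-time algorithm outputs the permanent of every $d\times d$ matrix modulo every prime $p\le2^d$ with probability at least $d^{-b}$, for all large $d$. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.

A non-negative integer matrix can be transformed in polynomial time into a $0/1$ matrix with the same permanent [3, 14]. The latter permanent counts the perfect matchings of a bipartite graph. It therefore suffices to compute $\mathrm{pm}(H)$, for every $H$, with probability $m^{-O(1)}$.

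**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $a_0$ such that the following holds for every even $a\ge a_0$ and every polynomial-time computable sequence of centres satisfying (3). Suppose that a randomized polynomial-time algorithm approximates $\mathcal Q(\boldsymbol A,\boldsymbol\beta)$ to within*

$$
\delta=2^{-m^{25}}
$$

*with probability at least $\varepsilon$, taken over $(\boldsymbol A,\boldsymbol\beta)\sim\mathcal D_m$ and its own coin tosses, for all sufficiently large even $m$. Then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

*Proof.* Let $s$, $\ell$ and $\kappa$ be the constants of Lemma 5 for $\theta=\varepsilon/10$, and set $a_0=400\kappa\ell$. Put

$$
r_0=m^{24},\qquad r=8\ell r_0,\qquad t=s^5r\le m^{25}.
$$

Given $H$, draw the family of instances described above. Run the algorithm, with its polynomial time limit, on the instance at each $\boldsymbol z\in[t]^4$. Let $y_{\boldsymbol z}$ be the answer divided by $k^{3m}$ and clipped to $[-1,1]$, or zero if there is no answer. As $0\le G\le k^4$ on the grid, clipping does not affect accurate answers.

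We first show that many answers are accurate. The number of pairs $(z_1,z_2)\in[t]^2$ with $\gcd(z_1,k+z_2)>1$ is at most

$$
\sum_{j=2}^t\frac tj\Big(\frac tj+1\Big)\le\frac34t^2 .
$$

By part 2 of Lemma 3, the expected fraction of $\delta$-accurate answers is thus at least $(\varepsilon-O(1/m))/4\ge\varepsilon/5$. This fraction never exceeds $1$, so it is at least $\theta$ with probability at least $\varepsilon/10$. By part 1 of Lemma 3, with probability at least $\varepsilon/20$ the pair $(\boldsymbol A^0,\boldsymbol\beta^0)$ is regular as well. We assume from now on that both events occur.

Next, we recover the Taylor polynomial of $G$. On the grid, (9) gives

$$
k^{-3m}|G-P_r|\le(12m^{34}/k)^r\le\tfrac12k^{-r/2}.
$$

We also have $\delta\le\frac12k^{-r/2}$, because $r\log k=O(m^{24}\log m)$. Hence $k^{-3m}P_r$ satisfies (10) with $\nu=k^{-r/2}$. After multiplication by $k^{3m}$, the list of Lemma 5 contains a polynomial $\hat P$ with

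$$
\|\hat P-P_r\|\le k^{3m}\,r^{8\kappa\ell r_0}\,k^{-4r_0}\le k^{-3r_0}.
$$

The last inequality uses $r^{8\kappa\ell}\le m^{200\kappa\ell}\le\sqrt k$.

We now extrapolate to the points $\boldsymbol z^{j,\omega}$ with $0\le j\le m$ and $\omega\in\{2,3\}$. They satisfy $\|\boldsymbol z^{j,\omega}\|_1\le4m^2k\le k^2$. Let $\hat P_0$ consist of the terms of $\hat P$ of total degree less than $r_0$. The corresponding terms of $P_r$ form $P_{r_0}$, and there are at most $r_0^4$ of them. By (8) and (9),

$$
|\hat P_0(\boldsymbol z^{j,\omega})-F(j,\omega)|\le r_0^4\,k^{2r_0}k^{-3r_0}+k^{3m}(12/m)^{r_0}\le2^{-m^2}.
$$

Substitute these approximations into the normalized alternating sum in (4) and divide by $\gamma$. By Lemma 1 and (6), the result differs from $\mathrm{pm}(H)$ by at most

$$
\gamma^{-1}2^{m+1}\big(2^{-m^2}+2m\exp(-m^2/8)\big)<\tfrac12,
$$

since $\gamma^{-1}\le(9m^2)^m$. Rounding therefore yields $\mathrm{pm}(H)$.

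All steps take time polynomial in $m$, and the list has length $m^{O(1)}$. Applying the extrapolation to a randomly chosen member of the list produces $\mathrm{pm}(H)$ with probability $m^{-O(1)}$. The theorem of Cai, Pavan and Sivakumar completes the proof. $\square$

The result carries over to first-stage decisions through the bisection argument of [9, Theorem 2]. Replace the constraint $\mathbf e^\top\boldsymbol y\le1$ in (2) by $\mathbf e^\top\boldsymbol y\le x$, and charge a cost $c$ per unit of $x$. This gives the following instance of problem (1):

$$
\text{maximize}\quad-cx+x\,\mathcal Q(\boldsymbol A,\boldsymbol\beta)\qquad\text{subject to}\quad x\in[0,1]. \tag{11}
$$

In the next statement the second-stage data is random, but the cost $c$ is an arbitrary rational input.

**Theorem 2.** *Let $\varepsilon\in(0,1)$, let $a$ be a sufficiently large even constant, and let the centres and $\delta$ be as in Theorem 1. Call $(\boldsymbol A,\boldsymbol\beta)$ solved by an algorithm if, for every rational $c$, it returns with probability at least $2/3$ a decision for (11) whose objective value is within $\delta/4$ of the optimum. If a randomized polynomial-time algorithm solves a fraction $\varepsilon$ of $\mathcal D_m$ for all sufficiently large even $m$, then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.*

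*Proof.* A decision of the stated quality satisfies $x>1/2$ if $\mathcal Q>c+\delta/2$, and $x<1/2$ if $\mathcal Q<c-\delta/2$. Bisect the interval $[0,k^4]$, keeping the upper half whenever a majority of repeated runs at the midpoint $c$ returns $x\ge1/2$.

On a solved instance, polynomially many repetitions ensure that with probability at least $1/2$ the value $\mathcal Q$ stays within $\delta/2$ of the current interval throughout. After polynomially many steps the interval has length at most $\delta$, and its midpoint is within $\delta$ of $\mathcal Q$. Now apply Theorem 1 with $\varepsilon/2$. $\square$

Choosing the zero centre and $a\ge25/\rho$ in Theorem 1 gives an average-case counterpart of [9, Corollary 1].

**Corollary 1.** *For all $\varepsilon,\rho\in(0,1)$ there is a constant $a$ with the following property. Let $k=m^a$, and let the entries of $\boldsymbol A$ and $\boldsymbol\beta$ be independent uniform integers from $[-k^2,k^2]$. Unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$, no randomized polynomial-time algorithm approximates*

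$$
\mathbb E\Big[\max\big\{0,(\boldsymbol A\tilde{\boldsymbol\xi}-\boldsymbol\beta)_1,\dots,(\boldsymbol A\tilde{\boldsymbol\xi}-\boldsymbol\beta)_m\big\}\Big]
$$

*to within $2^{-k^\rho}$ with probability at least $\varepsilon$ for all sufficiently large even $m$.*

## 4 Conclusion

For second-stage problems of the form (2) with sufficiently many random variables, accurate evaluation is hard on randomly drawn instances with polynomially bounded coefficients. It remains hard under random perturbations of every efficiently computable centre that satisfies (3). This is consistent with the success of sampling at moderate accuracies [11]. On our instances the recourse function takes values in $[0,k^4]$, so Monte Carlo estimation attains any inverse polynomial accuracy in polynomial time.

Our reduction is randomized and uses very wide matrices. The exponent $a_0$ grows as $\varepsilon$ decreases, and we have not tried to optimize it or the exponent $25$. The proof does not cover nearly square matrices, coefficients from a set of constant size, or success probabilities that tend to zero. It also leaves open the average-case complexity of the single-option problem of [9] with exponentially large coefficients.

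## References

[1] S. Arora and S. Khot. Fitting algebraic curves to noisy data. *Journal of Computer and System Sciences*, 67(2):325–340, 2003.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[3] A. Ben-Dor and S. Halevi. Zero-one permanent is #P-complete, a simpler proof. In *Proceedings of the 2nd Israel Symposium on Theory and Computing Systems*, pages 108–117, 1993.

[4] A. Bouland, B. Fefferman, C. Nirkhe, and U. Vazirani. On the complexity and verification of quantum random circuit sampling. *Nature Physics*, 15:159–163, 2019.

[5] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

[6] J.-Y. Cai, A. Pavan, and D. Sivakumar. On the hardness of permanent. In *Proceedings of STACS 1999*, volume 1563 of *Lecture Notes in Computer Science*, pages 90–99. Springer, 1999.

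[7] C. de Boor, K. Höllig, and S. Riemenschneider. *Box Splines*. Springer, 1993.

[8] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106(3):423–432, 2006.

[9] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

[10] R. J. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, pages 191–202. American Mathematical Society, 1991.

[11] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization: Current Trends and Applications*, pages 111–144. Springer, 2005.

[12] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

[13] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13(1):180–193, 1997.

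[14] L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8(2):189–201, 1979.
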